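# A Trichotomy for ATL\* Satisfiability over Finite Game Structures with Explicit Abilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Song and Chen interpret ATL\* over finite game structures in which each agent has its own strategy type and keeps it even as an opponent. The types combine perfect (I) or imperfect (i) information with perfect recall (R) or no recall (r). They left satisfiability and axiomatization open. We classify satisfiability of ATL\*, without epistemic operators, over these finite structures for every fixed assignment of types. It is undecidable if some agent has type Ir, PSPACE-complete if all agents have type ir, and 2EXPTIME-complete otherwise. The valid formulae are recursively enumerable exactly when no agent has type Ir. The main difficulty lies in mixed systems, where agents with recall can exploit the finite number of strategies of their memoryless opponents. We capture this power by an ω-regular game that depends only on the formula and the types.

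## 1 Introduction

The logic ATL\* [Alur et al., 2002] expresses what coalitions of agents can enforce. Its satisfiability problem asks whether any system meets a specification. With perfect information and perfect recall, this problem is 2EXPTIME-complete [Schewe, 2008].

Real systems combine agents of unequal abilities. Zhang et al. [2018] therefore introduced *agents' abilities augmented concurrent game structures* (ACGS), which give each agent one of the four strategy types of Schobbens [2004]. The type restricts the agent on both sides of a coalition modality. They studied model checking and listed satisfiability and axiomatization as open. These questions determine whether one can reason about such agents before a model is fixed.

We settle satisfiability of ATL\* over ACGS, which are finite by definition, for every fixed assignment of types.

| Types of the agents | Satisfiability | Valid formulae |
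|---|---|---|
| all ir | PSPACE-complete | decidable |
| no Ir, at least one IR or iR | 2EXPTIME-complete | decidable |
| at least one Ir | undecidable | not recursively enumerable |

The boundary differs from that of model checking, which is undecidable with two iR agents and an IR opponent [Dima and Tiplea, 2011; Zhang et al., 2018].

Our main contribution is the upper bound for mixtures of IR, iR and ir agents. Memoryless opponents have finitely many strategies. An IR agent can eliminate them one by one, and an iR agent can attend to each in turn, even if it observes nothing. Both effects create new validities that depend on finiteness, so it is not enough to unfold a model into a tree. No bound on the number of opposing strategies is given in advance, either. We replace the opponents by a game in which the builder of a model may obtain finitely many predictions about the future. We then prove that this game characterizes finite satisfiability.

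## 2 Concurrent Game Structures with Abilities

Fix a set of agents $Ag=\{1,\dots,n\}$ and a *profile* $\pi:Ag\to\{\mathrm{IR},\mathrm{Ir},\mathrm{iR},\mathrm{ir}\}$. An ACGS $\mathcal M$ with profile $\pi$ has a finite set $S$ of states, labelled with sets of atomic propositions. Each agent $i$ has a finite action set $Ac_i$, an equivalence $\sim_i$ on $S$, and a protocol $P_i:S\to 2^{Ac_i}\setminus\{\emptyset\}$ that is constant on $\sim_i$-classes. For types IR and Ir, $\sim_i$ is the identity. A function $\Delta$ maps a state and a joint action to the next state. An agent is *blind* if $\sim_i$ relates all states.

**Strategies.** An IR-strategy of $i$ maps each history $s_0\dots s_t$ to an action in $P_i(s_t)$. It is an iR-strategy if it depends only on the sequence of $\sim_i$-classes. It is an Ir-strategy if it depends only on $s_t$, and an ir-strategy if it depends only on the class of $s_t$. A *collective strategy* of $A\subseteq Ag$ gives each $i\in A$ a strategy of type $\pi(i)$. The agents in $\overline A=Ag\setminus A$ are the *opponents*.

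**Outcomes.** The *outcomes* of a collective strategy of $A$ from $s$ are the paths from $s$ that it produces against the collective strategies of $\overline A$. The iR constraint only relates histories of equal length. Hence an opponent of type IR or iR can carry out any legal sequence of actions along a single path.

## 3 Alternating-Time Temporal Logic

The state formulae $\varphi$ and path formulae $\phi$ of ATL\* are

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\phi,\qquad \phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi .$$

The temporal operators, including $\mathbf F$ and $\mathbf G$, are read as in LTL. We have $\mathcal M,s\models\langle\!\langle A\rangle\!\rangle\phi$ if $A$ has a collective strategy all of whose outcomes from $s$ satisfy $\phi$. Such a strategy is a *witness*. As in [Zhang et al., 2018], it starts with an empty history and need only succeed from $s$ itself.

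$\mathrm{SAT}(\pi)$ asks whether a given state formula holds at some state of some ACGS with profile $\pi$. A formula is *valid* for $\pi$ if its negation is unsatisfiable.

**Some Effects of Mixing Types.** Consider two agents and the formulae

$$\alpha=\langle\!\langle\emptyset\rangle\!\rangle\mathbf G\neg\langle\!\langle 2\rangle\!\rangle\mathbf X\neg p\to\langle\!\langle 1\rangle\!\rangle\mathbf{FG}p,\qquad \beta=\langle\!\langle\emptyset\rangle\!\rangle\mathbf G\langle\!\langle 1\rangle\!\rangle\mathbf Fp\to\langle\!\langle 1\rangle\!\rangle\mathbf{GF}p .$$

**Proposition 1.** *The formula $\alpha$ is valid for (IR, ir) but not for (IR, IR). The formula $\beta$ is valid for (iR, ir) but not for (iR, IR).*

*Proof.* For $\alpha$, agent 1 takes the first strategy of agent 2 that is consistent with the history, and plays an action that yields $p$ against it. Each failure eliminates one of finitely many strategies. For (IR, IR), repeated matching pennies is a countermodel.

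For $\beta$, agent 1 cycles through the strategies $b$ of agent 2. It computes the state that the play against $b$ would have reached by now. It then follows a witness for $\mathbf Fp$ from that state, for at least one step and until that play has met $p$. For (iR, IR), let a blind agent 1 obtain $p$ by guessing a bit that agent 2 chose one step earlier. ∎

Learning matters even for $\langle\!\langle 1\rangle\!\rangle\mathbf Fp$. Suppose that matching pennies is repeated at one state until a match yields $p$. An IR agent then beats a memoryless opponent, while an Ir agent does not. Thus Proposition 2 of [Zhang et al., 2018], which equates the two, fails as stated. We do not use it.

## 4 Satisfiability-Checking Algorithms

A single Ir agent lets a formula force a path to return to its first state. This gives the following result, proved in Appendix A.

**Theorem 1.** *If some agent has type Ir, then $\mathrm{SAT}(\pi)$ is undecidable and the formulae valid for $\pi$ are not recursively enumerable.*

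We therefore assume that no agent has type Ir. Let $H$, $B$ and $C$ be the sets of agents of types IR, iR and ir, and let $R=H\cup B$.

Fix a state formula $\varphi_0$ with atomic propositions $AP$. Since $\langle\!\langle Ag\rangle\!\rangle\phi\equiv\neg\langle\!\langle\emptyset\rangle\!\rangle\neg\phi$, we may assume that every coalition in $\varphi_0$ has an opponent. Let $\Phi$ be the set of its subformulae $\chi=\langle\!\langle A_\chi\rangle\!\rangle\phi_\chi$. A *label* is a subset of $AP\cup\Phi$. We read $\varphi_0$ as a Boolean formula, and each $\phi_\chi$ as an LTL formula, over $AP\cup\Phi$.

### 4.1 The Satisfiability Game

Builder and Spoiler play rounds $t=0,1,\dots$, each in four parts.

1. Builder chooses a label $\tau_t$.
2. Spoiler chooses a *vote* in $\{\mathsf{keep},\mathsf{yield}\}\cup\Phi$ for each agent. Agents in $B$ may also be given the vote $\mathsf{miss}$. She also chooses a *selector* $z_t\in\{\bot\}\cup(\Phi\times2^B)$.
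3. Builder decides whether to *tick* and whether to *ask*.
4. If he asks, Spoiler answers either $\mathsf{pass}$ or a *forecast*. A forecast is a sequence $(G_1,\dots,G_r)$, $r\ge0$, of disjoint nonempty subsets of $B$.

Informally, the vote $\chi$ starts a witness for $\chi$, and $\mathsf{keep}$ continues the current behaviour. An agent that yields helps to refute a formula.

An agent *moves* if its vote is not $\mathsf{keep}$. A round is a *reset* if an agent of $C$ moves. An agent of $B$ *hits* if its vote is neither $\mathsf{keep}$ nor $\mathsf{miss}$. It is *free* at round $u$ if it has moved by round $u$ and its latest move is $\mathsf{miss}$. A round $u>t$ is *$t$-quiet* if every agent of $B$ that moves in $(t,u]$ is free at $u$. In particular, nobody hits in such a round. Let $n_i(t)\in\mathbb N\cup\{\infty\}$ be the first round after $t$ in which $i$ moves.

An ask in round $t$ is *honoured* if the following conditions hold.

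- **(H1)** The answer is the forecast that lists the agents $i\in B$ with $n_i(t)<\infty$, grouped by the value of $n_i(t)$ in increasing order.
- **(H2)** If $i\in B$, $n_i(t)\le u$, and there is no tick in $[n_i(t),u)$, then $u$ is $t$-quiet.
- **(H3)** Infinitely many $t$-quiet rounds have a tick.

**Pledges.** There is a *pledge* for $\chi\in\tau_t\cap\Phi$ in round $t$ if all agents of $A_\chi$ vote $\chi$ in that round, and no agent of $A_\chi\cup C$ moves later.

**Challenges.** A *challenge* for $\chi\notin\tau_t$ *opens* in round $t$ if $z_t=(\chi,Z)$ and all agents of $\overline{A_\chi}$ yield. There are two kinds.

- It is *static* if $\overline{A_\chi}\subseteq C$. It is then *upheld* if there is no reset after $t$ and every ask from round $t$ on is honoured.
- Otherwise it is *dynamic*. It is *alive* at $u\ge t$ if no forecast is given in $[t,u)$ and, in every round of $(t,u]$, the selector is $\bot$, nobody hits, and no agent of $C\cup Z\cup\overline{A_\chi}$ moves. It is *upheld* if it is alive forever and every agent of $B$ outside $Z\cup\overline{A_\chi}$ moves after $t$.

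At most one dynamic challenge is alive at a time. The *goal* of a pledge or challenge for $\chi$ in round $t$ *holds* if $\tau_t\tau_{t+1}\dots\models\phi_\chi$.

**Winning Condition.** Builder wins if $\tau_0\models\varphi_0$ and either there are infinitely many resets or all of the following hold:

- he ticks infinitely often and asks finitely often;
- the goal of every pledge holds;
- the goal of every upheld challenge fails.

This condition is ω-regular. So the game is determined, and the winner has a finite-memory winning strategy [Büchi and Landweber, 1969].

### 4.2 From Winning Strategies to Models

**Lemma 1.** *If Builder has a winning strategy, then $\varphi_0$ holds in an ACGS with profile $\pi$ in which all agents of $B\cup C$ are blind.*

*Proof.* Take a winning strategy with $N$ memory states, where the memory at the start of a round determines the label. Consider a play that follows it.

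(∗) An interval without resets contains at most $N$ asks. If it has $N$ rounds, it contains a tick.

Otherwise Spoiler could repeat forever a cycle of memory states without resets that has an ask, or has no tick, and she would win.

*The model.* Let $m=(N+2)Nn^2+1$, and call the elements of $\mathbb Z_m$ *keys*. Identify the set of selectors and the set of answers with cyclic groups. A state $(q,c,x,y,j)$ consists of a memory state $q$, colours $c\in\{0,1\}^C$, a *fast key* $x$, a *slow key* $y$, and a counter $j\in\{0,\dots,N\}$. Its label is that of $q$, and it satisfies the atomic propositions in this label.

All actions are always available. Each contains a *written vote* in $\{\mathsf{keep},\mathsf{yield}\}\cup\Phi$ and a share of the selector. In addition:

- an agent of $R$ supplies a share of the answer and a share of the next fast key;
- an agent of $B$ also supplies a *guess* in $\mathbb Z_m^2$;
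- an agent of $C$ supplies a colour and a table of pairs (answer, key), indexed by $0,\dots,N$.

A transition plays one round. The vote of an agent is its written vote, with two exceptions. An agent of $B$ that does not write $\mathsf{keep}$ and whose guess differs from $(x,y)$ votes $\mathsf{miss}$. An agent $i\in C$ that plays colour $c_i$ votes $\mathsf{keep}$. The selector is the sum of its shares. If the round is a reset, $j$ is first set to $0$.

If Builder asks, let $(a^*,y^*)$ be the sum of the $j$-th table entries. The answer is $a^*$ plus the answer shares, the slow key becomes $y^*$, and $j$ becomes $\min(j+1,N)$. In every round, $q$ is then updated, $c$ becomes the tuple of colours just played, and $x$ becomes the sum of its shares.

Keep the states reachable from one state with the initial memory. We show by induction on $\chi\in\Phi$ that $\chi$ holds at a state $s$ iff it is in the label of $s$. This proves the lemma.

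Fix joint actions that lead to $s$ in $t$ rounds. Every continuation is a play that follows Builder's strategy. Blind ir agents repeat one action, so an outcome from $s$ has no reset after round $t$. By induction, it satisfies $\phi_\chi$ iff its sequence of labels does.

If $\chi$ is in the label, the agents of $A_\chi$ write $\chi$, with the correct guess or the opposite colour where needed. Those in $R$ write $\mathsf{keep}$ afterwards. Every outcome then has a pledge for $\chi$, so $\chi$ holds.

Suppose that $\chi$ is not in the label, and fix a collective strategy of $A=A_\chi$. For agents of $B\cap A$ it is a fixed sequence of actions, so their moves and guesses are known in advance. Let the opponents yield in round $t$, again with the correct guess or the opposite colour. It suffices to make them open a challenge that is upheld.

*Dynamic case.* The opponents in $R$ write $\mathsf{keep}$ after round $t$. Let $Z$ consist of the agents of $B\cap A$ that never move after $t$. Once all other strategies are fixed, one opponent in $R$ controls the selector, the answer and the next fast key through its shares. It makes the selector $(\chi,Z)$ in round $t$ and $\bot$ later. It makes every answer $\mathsf{pass}$. It makes each new fast key differ from those about to be guessed by $B\cap A$. The challenge is upheld.

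*Static case.* Now $B\subseteq A$, and round $t$ is a reset. One opponent makes $z_t=(\chi,\emptyset)$. By (∗), each entry of its table is read at most once. An entry has no effect before it is read, so we may fill in the table as the play unfolds.

Let $\Gamma(u)$ be the set of slow keys guessed by the agents of $B$ in their latest moves in $[t,u]$. Thus $|\Gamma(u)|\le n$. Let $E$ be the set of keys that belong to $\Gamma(u)\cup\dots\cup\Gamma(u+N-1)$ for all large $u$. Then $|E|\le nN$.

At an ask in round $t'$, choose the entry so that the answer is the forecast required by (H1), and so that the new slow key avoids

- the set $E$, and
- every $\Gamma(u)$ with $n_i(t'')\le u<n_i(t'')+N$, for $i\in B$ and asks $t''\in[t,t']$.

Fewer than $m$ keys are excluded. We check (H2) and (H3) for an ask $t''\ge t$.

For (H2), let $u\ge n_i(t'')$ with no tick in $[n_i(t''),u)$. By (∗), $u<n_i(t'')+N$. So every slow key in force after round $t''$ avoids $\Gamma(u)$. Hence each agent of $B$ that moves in $(t'',u]$ missed in its latest move, and $u$ is $t''$-quiet.

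For (H3), the last slow key $y$ is not in $E$. So infinitely many intervals of $N$ rounds have $y\notin\Gamma(u)$ throughout, and each contains a tick. At all sufficiently late such ticks, every agent of $B$ that moves infinitely often is free. Consider an agent of $B$ that moves after $t''$ but only finitely often. Its final guess of the slow key lies in $E$, so that move is a miss as well. Thus these ticks are in $t''$-quiet rounds, and the challenge is upheld. ∎

### 4.3 From Models to Winning Strategies

**Lemma 2.** *If $\varphi_0$ holds in an ACGS with profile $\pi$, then Builder has a winning strategy.*

The proof is in Appendix B. Suppose that Spoiler has a winning strategy. Builder can read labels off the model, and this leaves her only one way to win, namely a static challenge. We run her strategy against each of the finitely many strategies of the memoryless opponents. We then combine these plays into a witness for a formula that is false in the model.

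The obstacle is that each iR agent needs one strategy for all the plays. By withholding ticks, we ensure that only one play at a time changes that strategy. Forecasts provide an order in which the plays can take turns without deadlock.

### 4.4 The Overall Algorithm

When nobody has recall, a recursion on nesting depth gives a better bound. The proof is in Appendix C.

**Lemma 3.** *If all agents have type ir, then $\mathrm{SAT}(\pi)$ is in PSPACE.*

We now return to arbitrary profiles.

**Theorem 2.** *Fix a profile $\pi$. Satisfiability of ATL\* over finite ACGS with profile $\pi$ is*

1. *undecidable if some agent has type Ir;*
2. *PSPACE-complete if all agents have type ir;*
3. *2EXPTIME-complete otherwise.*

*The valid formulae are recursively enumerable iff no agent has type Ir.*

*Proof.* Item 1 is Theorem 1. For item 2, use Lemma 3. An LTL formula $\psi$ is satisfiable iff $\langle\!\langle\emptyset\rangle\!\rangle\psi$ is, which gives PSPACE-hardness [Sistla and Clarke, 1985].

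For item 3, Lemmas 1 and 2 reduce the problem to solving the game. A Büchi automaton for the plays won by Spoiler guesses the violated condition and the round in which it starts. Being a pledge, or an upheld challenge, is checked with a number of states that depends only on $\pi$. The goal is checked with $2^{O(|\varphi_0|)}$ states [Vardi and Wolper, 1994].

A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities [Piterman, 2006]. A parity game with $v$ vertices and $d$ priorities can be solved in time $v^{O(d)}$ [Jurdziński, 2000]. The total time is doubly exponential.

For hardness we use LTL realizability, which is 2EXPTIME-hard [Rosner, 1992]. One input proposition $p$ suffices, since $k$ inputs can be read in $k$ consecutive steps, with auxiliary outputs that store them and count the steps. Choose $i\in R$. Given a specification $\psi$, form

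$$\langle\!\langle\emptyset\rangle\!\rangle\mathbf G\big(\langle\!\langle i\rangle\!\rangle\mathbf Xp\wedge\langle\!\langle i\rangle\!\rangle\mathbf X\neg p\big)\wedge\langle\!\langle\emptyset\rangle\!\rangle\mathbf X\psi .$$

A finite transducer realizing $\psi$ gives a model in which $i$ chooses the input and the other agents have one action. Conversely, take a model and fix ir-strategies for the other agents. Every path consistent with them is an outcome of the empty coalition. To realize $\psi$, answer each input by moving to a successor with that value of $p$ and emitting its outputs.

The last assertion follows from Theorem 1 and the upper bounds. ∎

## 5 Related Work

The closest decidability result is that of Schewe [2008], which is the all-IR case of Theorem 2. Mogavero et al. [2017] extended it to one-goal Strategy Logic, still with perfect information and perfect recall. We know of no earlier satisfiability result for mixed profiles. Actions that vote for formulae, and modular sums that let any opponent choose a refutation, come from the model constructions for Coalition Logic and ATL [Pauly, 2002; Goranko and van Drimmelen, 2006]. Bloem et al. [2017] reduce a branching-time synthesis problem to a linear-time one.

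With memoryless strategies, satisfiability is undecidable for ATL with strategy contexts [Troquard and Walther, 2012] and for Strategy Logic [Laroussinie and Markey, 2013]. Theorem 1 is a tiling argument in this tradition, for a weaker language. Newman and Plummer [2026] study fragments of ATL\* whose meaning is unchanged when both sides play memorylessly.

Zhang et al. [2018] track sets of opposing strategies during model checking, and Raju et al. [2021] win against bounded-memory environments by trying candidates in turn. Both work on a given arena. Our ticks adapt the alternating-colour technique of Kupferman et al. [2009]. Steering a strategy to a point after which it never takes a certain kind of move follows the locking-sequence argument of Blum and Blum [1975].

## 6 Conclusion and Future Work

We determined the complexity of ATL\* satisfiability over finite ACGS for every fixed profile. The result also shows which profiles admit a recursive axiomatization, but we have not given an explicit calculus. Our upper bounds apply to vanilla ATL, whereas our lower bounds use ATL\*. We leave open the classification for vanilla ATL, for epistemic operators, and for infinite structures.

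## A Proof of Theorem 1

It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling [Gurevich and Koryakov, 1972]. The positive instances are recursively enumerable, so the negative ones are not. It suffices to reduce this problem to $\mathrm{SAT}(\pi)$.

Let agent 1 have type Ir. Use a proposition for each tile and for each coordinate $c\in\mathbb Z_3^2$. For each unit vector $d\in\{\mathsf e,\mathsf w,\mathsf n,\mathsf s\}$, let $go_d=\bigvee_c(c\wedge\mathbf X(c+d))$. Let $\psi$ be the conjunction of the following.

1. Exactly one tile and one coordinate hold, and $\langle\!\langle1\rangle\!\rangle go_d$ holds for every $d$.
2. On all outcomes of the empty coalition, $go_{\mathsf e}$ implies that the current and next tiles match horizontally, and $go_{\mathsf n}$ implies that they match vertically.
3. For each word $d_0\dots d_{k-1}\in\{\mathsf{ew},\mathsf{we},\mathsf{ns},\mathsf{sn},\mathsf{enws}\}$,
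$$\langle\!\langle\emptyset\rangle\!\rangle\Big(\bigwedge_{j<k}\mathbf X^jgo_{d_j}\to\mathbf X^kgo_{d_0}\Big).$$

We show that $\langle\!\langle\emptyset\rangle\!\rangle\mathbf G\psi$ is satisfiable iff there is a doubly periodic tiling.

Such a tiling gives a tiled torus whose sides are multiples of 3. Let agent 1 choose the direction, and give the other agents one action. Each word in item 3 returns to its starting cell, where agent 1 repeats its choice. So the formula holds.

Conversely, take a model and fix ir-strategies for the other agents. Consider the graph of the moves of agent 1, restricted to the reachable states. Every simple path is a prefix of an outcome, so all these states satisfy $\psi$.

Let $v_0\dots v_k$ be a path that follows a word in item 3. The states $v_0,\dots,v_{k-1}$ have distinct coordinates, and $v_k$ has the coordinate of $v_0$. If $v_k\ne v_0$, an Ir-strategy can follow this path and leave $v_k$ in a direction other than $d_0$. This contradicts item 3, so $v_k=v_0$.

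Suppose that $v'$ and $v''$ are $\mathsf e$-successors of $v$. By the word $\mathsf{ew}$, the state $v$ is a $\mathsf w$-successor of $v'$. By the word $\mathsf{we}$, it follows that $v''=v'$. The other directions are symmetric. Thus $\mathsf e,\mathsf w$ are inverse permutations, and so are $\mathsf n,\mathsf s$. They commute by the word $\mathsf{enws}$. Hence $\mathbb Z^2$ acts on a finite set, and the tiles along an orbit form a doubly periodic tiling. ∎

## B Proof of Lemma 2

Let $\mathcal M,s_0\models\varphi_0$. By determinacy, it suffices to derive a contradiction from a winning strategy $f$ of Spoiler.

### B.1 Runs

Let $\mathrm{lab}(s)$ be the set of members of $AP\cup\Phi$ that hold at $s$. For each $\chi\in\mathrm{lab}(s)\cap\Phi$, fix a witness $w_{s,\chi}$. A *world* is a collective strategy of $C$. There are finitely many worlds. Write $\Delta(s,a,b)$ for the successor of $s$ when $R$ plays the action tuple $a$ in world $b$.

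Divide a play into *segments*, starting one at round 0 and one at each reset. A *run* is a finite or infinite play that follows $f$, together with states $s_0,s_1,\dots$ and action tuples $a_0,a_1,\dots$ of $R$. We require $\tau_u=\mathrm{lab}(s_u)$ and the following.

- **(R1)** Suppose that the latest move of $i\in R$ up to round $u$ is a vote $\chi$ in round $t$, with $\chi\in\tau_t$ and $i\in A_\chi$. Then $i$ is called *bound* at $u$, and $a_u(i)=w_{s_t,\chi}(i)(s_t\dots s_u)$.
- **(R2)** Each segment has a world $b$ with $s_{u+1}=\Delta(s_u,a_u,b)$ in all its completed rounds. If $i\in C\cap A_\chi$ votes $\chi\in\tau_t$ in its first round $t$, then $b(i)=w_{s_t,\chi}(i)$.

On an infinite run, the states from a pledge onwards form an outcome of its witness. So the goals of all pledges hold. Call an infinite run *proper* if it has infinitely many ticks, finitely many asks, and no upheld dynamic challenge whose goal holds. Since $f$ wins, every infinite run has finitely many resets, and every proper run has an upheld static challenge whose goal holds.

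A *position* is a finite run that ends just after part 2 of a round. It is *clean* if no dynamic challenge opened in an earlier round is alive. In particular, it is clean if its last round has a hit or a reset, or if the preceding round has a forecast.

**Lemma 4.** *Every clean position extends to a proper run.*

*Proof.* Builder always ticks and never asks. If no dynamic challenge opens, take any step allowed by (R1) and (R2). The next position is clean.

Suppose that a dynamic challenge for $\chi$ opens in round $t$. Define a collective strategy of $A=A_\chi$ from $s_t$ as follows.

- Agents of $C\cap A$ follow a world of the current segment.
- Agents of $B\cap A$ continue their witnesses if they are bound at $t$, and otherwise follow any iR-strategy.
- Agents of $H\cap A$ feed the labels of the history to $f$ and act as (R1) requires. When unbound, they play a default action.

As $\chi$ is false at $s_t$, some outcome violates $\phi_\chi$. Follow it, with its actions, while the challenge is alive. Condition (R1) holds because nobody hits and the opponents remain unbound. Condition (R2) holds because the world changes only for opponents in $C$. If there are such opponents, they yielded, so a segment starts at $t$ and does not constrain them.

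If the challenge stays alive forever, the run is proper. Otherwise we reach a later clean position and repeat. If we repeat forever, no dynamic challenge is upheld, and the run is again proper. ∎

There is a position $p_0$ in the first round of a segment such that no run extending it has a later reset. Otherwise we could build a run with infinitely many resets. This position is clean, so it extends to a proper run. Static challenges open only at resets, and are upheld only if no reset follows. Hence a static challenge opens at $p_0$, say for $\chi_0$, and it is the only static challenge that an extension can uphold.

From now on we consider only extensions of $p_0$, and renumber rounds so that $p_0$ is in round 0. An infinite play is *honest* if all asks from round 0 on are honoured. A finite play is *honest* if it has an honest infinite extension, which need not be a run. Prefixes of honest plays are honest. By the above and Lemma 4, we have:

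**Lemma 5.** *Every proper run extending $p_0$ is honest and satisfies $\phi_{\chi_0}$ from round 0. Every clean position extending $p_0$ is honest. In particular, hits occur only at honest positions.*

Fix a world $b_0$ allowed by (R2) at $p_0$. Let $K$ be the set of worlds that agree with $b_0$ on $C\cap A_{\chi_0}$. The other agents of $C$ yielded, so (R2) allows all these worlds. We shall find strategies for $R$ that achieve $\phi_{\chi_0}$ in every world of $K$. Since $R\subseteq A_{\chi_0}$, this contradicts the falsity of $\chi_0$ at $p_0$.

### B.2 Simulating All Worlds

A *configuration* in round $T$ consists of a collective strategy of $B$, called the *plan*, and a partition of $K$ into *classes*. Each class has a finite nonempty set of positions in round $T$, called its *branches*. Either it has one clean branch, or all its branches extend one clean position at which a dynamic challenge opened, and this challenge is alive on all of them.

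Initially there is one class, with branch $p_0$, and the plan continues the witnesses of the bound agents. Order $K$ arbitrarily. Given a choice of the branches that tick, a *step* from round $T$ has three parts.

**(S1) Revise.** If $i\in B$ hits in round $T$ on some branch and becomes bound, replace its plan from round $T$ on by its new witness, applied to the history from round $T$. If a dynamic challenge with opponents in $B$ opens, then revise their plans as described below.

**(S2) Grow.** A branch of a class $W$ gets one child for each action tuple $a$ of the following form. Agents of $B$ follow the plan, and bound agents of $H$ follow their witnesses. Agents of $H$ that are opponents in a live dynamic challenge act arbitrarily. The other agents of $H$ play a default action.

The next state is $\Delta(s_T,a,\min W)$. Builder asks if $T=0$ or if the worlds of $W$ disagree on $\Delta(s_T,a,\cdot)$, unless the branch has had a $\mathsf{pass}$ since round 0. Spoiler follows $f$.

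**(S3) Prune.** If no child in a class is clean, keep all of them. Otherwise keep one clean child. If that child received a forecast in round $T$, *split* $W$ according to the value of $\Delta(s_T,a,\cdot)$. Each part gets one branch, which agrees with that child through round $T$ and then moves to the part's own successor state.

The branches created by a split are clean. Every split after round 0 has at least two parts, so a surviving branch has boundedly many asks. Every branch of $W$ is consistent with the world $\min W$. If it has no $\mathsf{pass}$, it is consistent with every world of $W$.

Call a step *safe* if hits in round $T$ occur on at most one branch, and every agent that hits is free on all other branches. We shall make only safe steps. Apart from (S1), we change the plan only from the current round on, and only for agents that are free on all branches. So no revision disturbs an agent that is bound elsewhere, and all branches are runs. The plan remains of type iR, since it switches strategies at fixed times.

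**Challenges within a class.** Suppose that a dynamic challenge for $\chi$ opens on a branch. There are no resets after round 0, so its opponents lie in $R$. Fix a plan and any rule for ticking. Grow a tree from this branch by (S2), but let all the opponents act arbitrarily.

*If the challenge is alive throughout the tree, then its goal fails on some infinite path.* Indeed, keep one child for each successor state. Nodes are then determined by their state sequences, so the actions of $A_\chi$ define a collective strategy. Its outcomes are the infinite paths of this subtree, and $\chi$ is false at the root.

If no opponent is in $B$, the tree is the one that the class itself grows, as long as no child is clean.

If some opponent is in $B$, then in (S1) we grow the tree in advance, using the current plan and a tick in every round. We choose a path to a first clean position, or else an infinite path on which the goal fails. We revise the plans of the opponents in $B$ so that they play the actions of this path. This prescribes one action per round, which an iR-strategy can do. Our schedule will have the following property.

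(†) While a challenge with an opponent in $B$ is alive, all branches of its class tick, and the plan is not revised again.

In either case we obtain:

**Lemma 6.** *Under (†), if a dynamic challenge stays alive in a class forever, then its goal fails on some infinite run through that class.*

### B.3 Turns

The first step gives a clean, hence honest, child. So the ask in round 0 receives a forecast, and $K$ is split, possibly into a single part. Let $D$ be the set of agents in this forecast. By Lemma 5 and (H1), only agents of $D$ hit after round 0.

A class is *asleep* if no hit at an honest position can occur in it or its descendants, now or later, under steps (S2)–(S3) without ticks. We require this for every change, from the current round on, of the plans of agents in $D$. As long as a sleeping class does not tick, its descendants are asleep and have no hits. Its free agents therefore stay free.

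Suppose that an ancestor of $W$ was split in round $t$, and let $G$ be a set of agents in that forecast. On a branch, an agent is *settled* in round $T$ if it has moved in $(t,T]$ and is free at $T$. The branch is *$(t,G)$-settled* if all agents of $G$ are settled. Only a hit can unsettle an agent.

A *turn of $W$ for $(t,G)$* ends when $W$ is split, or when $W$ is asleep and all its branches are settled. Until then it repeats the following.

- If some branch of $W$ is unsettled, make a step in which exactly the unsettled branches of $W$ tick.
- If all are settled but $W$ is not asleep, *provoke* it. That is, change the plan and make steps without ticks as in a counterexample to being asleep, up to the first hit.

In every turn that we use, the other classes are asleep, and every agent that hits belongs to $G$ and is free in the other classes. Provocation will occur only when all of $D$ is free on all branches. Call such turns *admissible*. A position with a hit is clean, so it is the only branch of its class. Hence admissible turns are safe.

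All hits after round 0 will occur in admissible turns. This gives (†). An opponent in $B$ hits when it yields, so it belongs to $G$. It then stays unsettled on all branches while the challenge is alive. During that time the turn continues, all branches of the class tick, and there is neither a hit nor a provocation.

**Lemma 7.** *Every admissible turn ends.*

*Proof.* Suppose not. Then $W$ has unsettled branches in infinitely many rounds. There is an infinite run $\rho$ through $W$ that is unsettled infinitely often. If there are infinitely many hits, they all lie on such a run. Otherwise, after the last hit, parents of unsettled branches are unsettled, and König's lemma applies.

No infinite run through $W$ is honest. Indeed, on an honest run all agents of $G$ move after $t$, by (H1). So all late $t$-quiet rounds are settled and have no tick, contrary to (H3). By Lemma 5, no such run is proper.

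The run $\rho$ has infinitely many ticks and finitely many asks. It must therefore have an upheld dynamic challenge, opened with a selector $(\chi,Z)$ in a round $t'>t$. After $t'$ no position of $\rho$ is clean. So the challenge stays alive on all branches of $W$, and nobody hits.

After $t'$, any move settles an agent of $G$ for good. Hence some $i\in G$ is unsettled at $t'$ and never moves again on $\rho$. Since the challenge is upheld, $i\in Z\cup\overline{A_\chi}$. Thus $i$ never moves again on any branch, and all branches tick forever. The run supplied by Lemma 6 is then proper, a contradiction. ∎

### B.4 Scheduling after a Split

Consider a split in round $t$ with forecast $(G_1,\dots,G_r)$. Write $G_{\le l}$ and $G_{<l}$ for the corresponding unions. On an honest branch, let $u_l$ be the first round after $t$ in which the agents of $G_l$ move, and put $u_0=t+1$.

A descendant class is *at level $l$* if all its branches are $(t,G_{\le l})$-settled, and no honest branch has ticked in round $u_l$ or later. The parts of the split start at level 0.

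A class at level $l$ is asleep. For $l\ge1$, apply (H2) to an agent of $G_l$. For $l=0$, apply it to the agent that would hit. Levels therefore persist under steps without ticks.

**Lemma 8.** *Suppose that a class has just been split with forecast $(G_1,\dots,G_r)$, and let $0\le k\le r$. Suppose that all classes outside it are asleep, with $G_{<k}$ free on all their branches. Then finitely many admissible turns of its descendants bring them all to level $k$, and only agents of $G_{<k}$ hit.*

*Proof.* We use induction on the size of the largest part. For $l=1,\dots,k$, we raise the descendants from level $l-1$ to level $l$, one at a time. To raise $W$, give it a turn for $(t,G_{\le l})$, where $t$ is the round of the split. All other classes are asleep and have $G_{<l}$ free.

Consider an honest branch of $W$. Before the turn it has no tick from round $u_l$ on, since $u_l\ge u_{l-1}$. By (H1), (H2) and induction on rounds, every round from $u_l$ on is $t$-quiet and settled, and so has no tick. Hits therefore precede $u_l$, and by (H1) they are made by agents of $G_{<l}$. Moreover, if all branches are settled, then $W$ is at level $l$ and is asleep. So there is no provocation, and the turn is admissible.

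By Lemma 7 the turn ends. If it ends without a split, $W$ is at level $l$. Suppose that $W$ is split in round $t'$, with forecast $(G'_1,\dots,G'_{r'})$. The new branches are clean, hence honest. If $G_l$ has already moved in $(t,t']$, the preceding paragraph shows that all parts are at level $l$.

Otherwise take an honest infinite extension of a new branch. On it, $u_l>t'$, both forecasts are correct, and $u_l$ is $t$-quiet. This yields three facts about the forecasts and the common history.

1. $G_l\subseteq G'_j$ for some $j$. Hence, on every honest extension, $G'_j$ first moves after $t'$ in round $u_l$.
2. $G'_{<j}\subseteq G_{<l}$, since these agents move in $(t',u_l)$.
3. Every agent of $G_{\le l}\setminus G'_{\le j}$ has moved in $(t,t']$ and is free at $t'$. Indeed, it is settled at $u_l$ and does not move in $(t',u_l]$.

The parts of $W$ are smaller than $W$. By fact 2, the induction hypothesis applies, and it brings all descendants of $W$ to level $j$ for the new split. Only agents of $G'_{<j}$ hit, so the agents in fact 3 stay free. By facts 1 and 3, these descendants are at level $l$ for the original split.

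Each class treated in this way brings at least one more world to level $l$. So the process is finite. ∎

### B.5 The Contradiction

Call a configuration *calm* if all classes are asleep and all branches are $(0,D)$-settled. Applying Lemma 8 to the split in round 0, with $k=r$, gives a calm configuration.

From a calm configuration we can *serve* any class $W$ and return to a calm one. First make one step in which exactly the branches of $W$ tick. Unless this splits $W$, give $W$ a turn for $(0,D)$. The turn is admissible, since only agents of $D$ hit and they are free in all other classes. If it ends without a split, the configuration is calm.

Suppose instead that $W$ is split in a round $t'$, and let $D'$ be the set of agents in the new forecast. Consider an honest extension of a new branch. By (H1), $D'\subseteq D$, and the agents of $D\setminus D'$ move in $(0,t']$ but never afterwards. By (H3) for the ask in round 0, they are free at $t'$. Lemma 8, applied to the whole new forecast, now restores a calm configuration.

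Cycle through the worlds of $K$ forever, serving the class of each. The partition eventually stabilizes. A revision in round $T$ affects only rounds from $T$ on, so the plans converge to a collective strategy $\sigma$ of $B$.

Every infinite run through a final class has infinitely many ticks and finitely many asks. If the class has clean branches infinitely often, they determine a run with no upheld dynamic challenge. Otherwise one challenge stays alive in it forever, and Lemma 6 applies. So each final class $W$ has a proper run $\rho_W$.

By Lemma 5, $\rho_W$ is honest and satisfies $\phi_{\chi_0}$. Being honest, it has no $\mathsf{pass}$, so it is consistent with every world of $W$.

The agents of $B$ follow $\sigma$ on all these runs. Two of the runs have the same states and actions through the round in which their classes separate, and different states in the next round. Hence the actions of each agent of $H$ depend only on the state history, and they extend to an IR-strategy.

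Together with $\sigma$ and the restriction of $b_0$ to $C\cap A_{\chi_0}$, these strategies form a collective strategy of $A_{\chi_0}$. Its outcomes from the state of $p_0$ are exactly the state sequences of the runs $\rho_W$ from round 0. It is therefore a witness for $\chi_0$, although $\chi_0$ is false at that state. This proves Lemma 2. ∎

## C Proof of Lemma 3

Let $\Phi_d$ consist of the members of $\Phi$ whose coalition modalities are nested at most $d$ deep. A *$d$-label* is a subset of $AP\cup\Phi_d$. An infinite word of $d$-labels is *reflexive* if it satisfies $\mathbf G(\chi\to\phi_\chi)$ for every $\chi\in\Phi_d$ with $A_\chi=\emptyset$.

A *demand* of a $d$-label $\tau$ is a formula $\bigwedge_{\chi\in P}\phi_\chi$, possibly with one more conjunct $\neg\phi_{\chi'}$. Here $P\subseteq\tau\cap\Phi_d$ has pairwise disjoint coalitions. If the extra conjunct is present, then $\chi'\in\Phi_d\setminus\tau$, and $A_{\chi'}$ contains all the coalitions of $P$.

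All 0-labels are *good*. For $d>0$, a $d$-label is *good* if each of its demands holds on some reflexive word of good $(d-1)$-labels that begins with its restriction. Such words can be chosen ultimately periodic.

*Claim.* If $\varphi_0$ has depth $d$, it is satisfiable iff some reflexive word of good $d$-labels begins with a label that satisfies $\varphi_0$.

In a model, every suffix of a play of memoryless strategies is again such a play. So the labels along it form a reflexive word. Each demand at a state holds on such a play. To find one, combine the witnesses for $P$. If $\chi'$ is present, extend them to a strategy of $A_{\chi'}$ and take an outcome that violates $\phi_{\chi'}$. By induction on $d$, the $d$-label of every state is good. This proves one direction.

For the converse, we may assume $\Phi\neq\emptyset$. Make all agents blind. An action consists of a vote in $\Phi\cup\{\mathsf{yield}\}$, a colour in $\{0,1\}$, and a share of a selector in $\Phi$, viewed as a cyclic group. A strategy is then a single action. We prove the following by induction on $d$.

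> For every ultimately periodic reflexive word $w$ of good $d$-labels and every joint action $a$, some finite model has a state from which repeating $a$ produces a path with $d$-labels $w$.

Take a lasso labelled by $w$, and let $a$ follow it. For $d=0$, let all joint actions follow it.

For $d>0$, consider a lasso state with label $\tau$ and a joint action $a'\ne a$. Count only the votes of agents whose colour differs from their colour in $a$. Let $P$ contain each $\chi\in\tau\cap\Phi_d$ for which all of $A_\chi$ votes $\chi$. Add $\neg\phi_{\chi'}$ if the selector $\chi'$ lies in $\Phi_d\setminus\tau$ and all its opponents yield. This defines a demand. Choose an ultimately periodic word $w'$ for it. Send $a'$ to a fresh copy of the model that the induction hypothesis gives for $a'$ and the tail of $w'$.

By induction on $\chi\in\Phi_d$, a lasso state satisfies $\chi$ iff $\chi$ is in its label. If it is in the label and $A_\chi\ne\emptyset$, the coalition votes $\chi$ with the opposite colours. If it is in the label and $A_\chi=\emptyset$, reflexivity handles $a$ and the demands handle every $a'\ne a$. If it is not in the label, the opponents yield with the opposite colours and make the selector $\chi$. This proves the claim.

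To test whether a label is good, enumerate its demands. For each, search the Büchi automaton for the demand and reflexivity on the fly, testing letters for goodness recursively. By Savitch's theorem, each level of the recursion uses polynomial space. There are at most $|\varphi_0|$ levels, and the condition of the claim is tested in the same way. ∎
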